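# Property Estimation under Markovian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating a property of the stationary distribution of a $k$-state Markov chain from one trajectory. With independent samples, properties such as the entropy can be estimated from order $k/\ln k$ observations. We prove that this sublinear regime survives Markovian dependence, through a general equivalence. For every additive property, $n$ steps of a chain with relaxation time $\tau$ yield the same minimax risk as $n/\tau$ independent samples, up to universal constants in the risk and the sample size, once $n/\tau\gtrsim\ln^2k$. Neither reversibility of the chain nor smoothness of the property is required. In particular, estimating the entropy within $\varepsilon$ takes $\Theta(\tau k/(\varepsilon\ln k)+\tau\ln^2k/\varepsilon^2)$ steps. We also give an estimator that adapts to unknown $\tau$, and we determine the sample complexity of the support size and of the sorted distribution.

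## 1 Introduction

Many learning tasks on large alphabets only require a summary of the data distribution, such as its entropy, its support size or its distance to a reference. Such summaries can be cheaper to estimate than the distribution itself. On $k$ symbols, order $k/\ln k$ independent samples suffice, although most symbols are then never observed (Valiant & Valiant, 2011a; Jiao et al., 2015; Wu & Yang, 2016, 2019).

The usual construction starts from a property of the form $\sum_xf_x(\pi_x)$. Each $f_x$ is approximated locally by a polynomial, which is estimated without bias from the count of symbol $x$. The resulting coefficients are large and alternate in sign, and they cancel because the counts have an exactly known binomial or Poisson law.

Text, network traces and the output of Markov chain samplers do not have such counts. A rare symbol tends to occur in bursts, whose law is unknown and varies from one symbol to another. The standard remedy is to thin the trajectory until the retained points are nearly independent. For a chain with relaxation time $\tau$, this requires a spacing of order $\tau\ln k$, which cancels the whole logarithmic gain. It thus gives a bound of order $\tau k$, as does the plug-in estimator. To our knowledge, no $o(k)$ bound was known for the entropy of the stationary distribution, even for bounded $\tau$. This leads to two questions. *(a) How many independent samples is a trajectory worth for property estimation? (b) Can this value be attained without knowing the relaxation time?*

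**Contributions.**

1. We show that a trajectory of length $n\gtrsim\tau\ln^2k$ is worth $\Theta(n/\tau)$ independent samples for **every** additive property (Theorem 4.1). The result compares the two minimax risks directly, so it also covers properties whose i.i.d. rate is unknown.

2. We attain the same accuracy, with probability $0.9$, without any information on $\tau$ (Theorem 4.2).

3. We determine the optimal trajectory length for the entropy, the distance to uniformity, the support size and the sorted distribution (Theorem 5.1). Each bound saves a factor $\ln k$ over thinning.

## 2 Related Work

For independent data, the $k/\ln k$ phenomenon is due to Valiant & Valiant (2011a). Sharp rates are known for the entropy (Jiao et al., 2015; Wu & Yang, 2016), the support size (Wu & Yang, 2019), the $\ell_1$ distance (Jiao et al., 2018) and the sorted distribution (Han et al., 2018a). We use these rates in Section 5.

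The closest work on Markov chains is Han et al. (2018b). They show that the entropy *rate* of a reversible chain can be estimated from order $k^2/\ln k$ steps when the relaxation time is not too large. Their analysis exploits the fact that successive transitions out of a given state are i.i.d. Our setting differs in three ways: 1) the target is the stationary distribution, from which no i.i.d. sample is available; 2) we treat all additive properties and non-reversible chains; 3) we obtain the exact order in $\tau$. Windowed Good–Turing estimators recover the missing stationary mass (Pananjady et al., 2024) and the stationary mass of each frequency class (Nakul et al., 2025). These targets are different from ours.

Another line of work asks when simple estimators are optimal for independent data. Valiant & Valiant (2011b) use duality to show that linear estimators are nearly optimal for symmetric additive properties under a continuity condition. Polyanskiy & Wu (2019) develop a general duality with Le Cam's method. Our Proposition 4.2 follows this duality approach. It bounds variances conditionally on the parameter, which avoids requiring the property to concentrate under the priors.

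Our estimator combines blocking (Yu, 1994) with unbiased estimation of a Taylor series around a pilot value (see Koltchinskii & Li, 2023; Chopin et al., 2024). Using a Poisson number of factors is the Poisson estimator of the Monte Carlo literature (Beskos et al., 2006). The adaptive rule is a version of the method of Lepski (1991).

## 3 Preliminaries

This section describes the data, records the two consequences of mixing that we need, and defines the risks to be compared.

### 3.1 Markovian data

Let $X_1,\dots,X_n$ be a stationary Markov chain on $[k]$, $k\ge2$, with kernel $P$ and marginal law $\pi$. Both are unknown, and some entries of $\pi$ may vanish.

**Relaxation time.** Let $\Pi f=\mathbb E_\pi f$, and let $\|\cdot\|$ be the operator norm on $L^2(\pi)$. We define
$$t_{\rm rel}=\min\{t\ge1:\|P^t-\Pi\|\le1/2\}.$$
Up to universal constants, this is the inverse of the pseudo-spectral gap of Paulin (2015). For reversible chains, it is also of the order of the inverse absolute spectral gap. For an integer $\tau\ge1$, let $\mathcal M(k,\tau)$ be the set of stationary chains on $[k]$ with $t_{\rm rel}\le\tau$.

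**Variance.** Submultiplicativity gives $\|P^t-\Pi\|\le2^{-\lfloor t/\tau\rfloor}$. Summing covariances, we get for every $f$ and $L$,
$$\operatorname{Var}\Big(\sum_{t=1}^Lf(X_t)\Big)\le4\tau L\operatorname{Var}_\pi(f).\tag{1}$$

**$\beta$-mixing.** The $\beta$-mixing coefficients of a stationary chain are $\beta(t)=\sum_x\pi_x\|P^t(x,\cdot)-\pi\|_{TV}$ (see Bradley, 2005). By Cauchy–Schwarz, $\beta(t)$ is at most the Hilbert–Schmidt norm of $P^t-\Pi$. Hence
$$\beta(t)\le\sqrt k\,2^{-\lfloor t/\tau\rfloor}.\tag{2}$$
The blocking lemma (Yu, 1994) states that the joint law of $r$ blocks, separated by gaps of length $L$, is within $r\beta(L)$ in total variation of the product of their laws.

**Example 1.** Our upper bounds use only stationarity, (1) and (2). They therefore hold for a stationary hidden Markov model with $k$ output symbols and any hidden state space, with $\tau$ equal to four times the total variation mixing time $t_{\rm mix}$ of the hidden chain. Indeed, the $\phi$-mixing coefficients satisfy $\beta(t)\le\phi(t)\le2^{-\lfloor t/t_{\rm mix}\rfloor}$, and correlations at lag $t$ are at most $2\sqrt{\phi(t)}$ (Bradley, 2005).

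### 3.2 Additive properties

An *additive property* is a map
$$F(\pi)=\sum_{x=1}^kf_x(\pi_x),$$
where the $f_x:[0,1]\to\mathbb R$ are known, bounded and measurable. They may differ across symbols and need not be continuous. We compare
$$R_{\rm iid}(N)=\inf_{\hat F}\sup_\pi\big(\mathbb E_{\pi^{\otimes N}}(\hat F-F(\pi))^2\big)^{1/2},\qquad R_{\rm M}(n,\tau)=\inf_{\hat F}\sup_{\mathcal M(k,\tau)}\big(\mathbb E(\hat F-F(\pi))^2\big)^{1/2}.$$
The first estimator sees $N$ independent samples, and the second sees $X_1,\dots,X_n$.

### 3.3 Notation

The letters $c,C$ denote positive universal constants that may change between occurrences. The constant $C_0$ is universal, fixed and sufficiently large. We write $\preceq$ for the positive semidefinite order. Throughout, $\zeta$ is a standard complex Gaussian variable, with $\mathbb E|\zeta|^2=1$.

## 4 Additive Properties of Markov Chains

We first estimate smooth additive functions of $\pi$ from a trajectory. We then show that every additive property is close to such a function, at the accuracy of its i.i.d. risk.

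### 4.1 The block estimator

Call a function $G$ *admissible* if it is entire, real on $\mathbb R$, and satisfies $|G(z)|\le Ae^{A|z|}$ for some $A$. Polynomials are admissible. For $p\in[0,1]$, define
$$V_N(G,p)=\sum_{j\ge1}\frac{G^{(j)}(p)^2}{j!}\Big(\frac{p(1-p)}N\Big)^j=\mathbb E\Big|G\Big(p+\zeta\sqrt{\tfrac{p(1-p)}N}\Big)-G(p)\Big|^2.\tag{3}$$
The two expressions agree because $\mathbb E\,\zeta^i\bar\zeta^j=j!\,\mathbf 1\{i=j\}$.

Given admissible functions $\mathbf G=(G_x)_{x\in[k]}$ and an integer $N$, the estimator of $\sum_xG_x(\pi_x)$ is built as follows.

1. Let $m$ be the smallest odd integer at least $\sqrt N$. Form $4m$ consecutive blocks of length $L=\lfloor n/(4m)\rfloor$, and keep every other block.
2. Let $q_x$ be the median of the empirical frequencies of $x$ in the first $m$ retained blocks. Let $U_1,\dots,U_m\in\mathbb R^k$ be the frequency vectors of the other $m$ retained blocks.
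3. Put $\lambda=m/4$. For $0\le r\le m$, set
$$\Psi_{x,r}=\sum_{S\subseteq[r]}G_x^{(|S|)}(q_x)\prod_{i\in S}\frac{U_{i,x}-q_x}{\lambda}.$$
4. With $M\sim\operatorname{Poisson}(\lambda)$, output
$$T_N(\mathbf G)=\sum_{x=1}^k\sum_{r=0}^m\mathbb P(M=r\mid M\le m)\,\Psi_{x,r}.$$

**Proposition 4.1.** *Let $N\ge C_0\ln^2k$ and $\rho=1280\tau N/n\le1$. For each chain in $\mathcal M(k,\tau)$, there is an event $\mathcal A$, on an extension of the probability space, with $\mathbb P(\mathcal A^c)\le1/N$ and such that every admissible $\mathbf G$ satisfies*
$$\mathbb E\Big[\Big(T_N(\mathbf G)-\sum_xG_x(\pi_x)\Big)^2\mathbf 1_{\mathcal A}\Big]\le\Big(2\rho+\frac4N\Big)\sum_xV_N(G_x,\pi_x).$$

The gaps make the blocks nearly independent while discarding only a constant fraction of the data. Within a block, the dependence is left intact. It is harmless because the estimator is affine in each $U_i$, so its first two moments depend on a block only through its mean and covariance. The law of the bursts never has to be learned.

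### 4.2 Approximation by smooth additive functions

An optimal i.i.d. estimator may combine all the counts in an arbitrary way. The next proposition extracts from it an approximation that treats each symbol separately.

**Proposition 4.2.** *For every additive property $F$ and every $N\ge1$, there are polynomials $G_1,\dots,G_k$ such that, for all distributions $\pi$ on $[k]$,*
$$\Big|\sum_xG_x(\pi_x)-F(\pi)\Big|\le CR_{\rm iid}(N),\qquad\sum_xV_{3N}(G_x,\pi_x)\le CR_{\rm iid}(N)^2.$$

There is no remainder term, and the constant does not depend on $F$. This allows us to compare the two risks without computing either.

### 4.3 Minimax risk

**Theorem 4.1.** *For every additive property $F$, every $\tau\ge1$ and every $n\ge C\tau\ln^2k$,*
$$\frac1{\sqrt2}\,R_{\rm iid}\big(\lceil2n/\tau\rceil\big)\le R_{\rm M}(n,\tau)\le C\,R_{\rm iid}\big(\lfloor cn/\tau\rfloor\big).$$
*The lower bound already holds for reversible chains.*

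The lower bound comes from a chain that repeats each independent sample for about $\tau$ steps. The theorem says that, up to constants, no other dependence with the same relaxation time is more harmful.

### 4.4 Adaptive estimation

The estimator behind Theorem 4.1 takes $N$ of order $n/\tau$. Estimating $\tau$ first is not an option in the sublinear regime, since this can require order $k\tau$ steps (Hsu et al., 2019). Instead, we compute an interval for each dyadic value of $N$ and keep increasing $N$ as long as the intervals have a common point.

**Theorem 4.2.** *For every additive property $F$ and every $n$, there is an estimator $\hat F$ that does not depend on $\tau$ and has the following guarantee. For every $\tau$ with $n\ge C\tau\ln^2k$ and every chain in $\mathcal M(k,\tau)$,*
$$\mathbb P\Big(|\hat F-F(\pi)|\le CR_{\rm iid}\big(\lfloor cn/\tau\rfloor\big)\Big)\ge0.9.$$

## 5 Sample Complexity of Classical Properties

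The entropy and the distance to uniformity are additive, so Theorem 4.1 applies to them. The support size involves a promise on $\pi$, and the sorted distribution is not a scalar. For these two we apply Proposition 4.1 to explicit functions.

### 5.1 Support size

As usual, we assume here that every nonzero $\pi_x$ is at least $1/k$.

**Proposition 5.1.** *Let $k\ge C$ and $k^{-1/5}\le\varepsilon\le1/2$. If $n\ge C\tau k\ln^2(1/\varepsilon)/\ln k$, the support size of $\pi$ can be estimated with root mean squared error at most $\varepsilon k$, uniformly over the chains in $\mathcal M(k,\tau)$ that satisfy the promise.*

### 5.2 Sorted distribution

Let $\pi^\downarrow$ be the decreasing rearrangement of $\pi$.

**Proposition 5.2.** *Let $N\ge C_0\ln^2k$ and $n\ge1280\tau N$. There is an estimator $\hat\pi$ such that, for every chain in $\mathcal M(k,\tau)$,*
$$\mathbb E\|\hat\pi^\downarrow-\pi^\downarrow\|_1\le C\Big(\sqrt{\frac k{N\ln N}}+N^{-1/5}\Big).$$

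Plugging in $\hat\pi$ estimates, to this accuracy, every symmetric property that is 1-Lipschitz in $\ell_1$, whether additive or not.

### 5.3 Optimal trajectory lengths

**Theorem 5.1.** *There are universal constants $k_0$ and $\varepsilon_0>0$ such that, for $k\ge k_0$, $\tau\ge1$ and $0<\varepsilon\le\varepsilon_0$, the smallest $n$ that allows error $\varepsilon$ over $\mathcal M(k,\tau)$ has the following order. The last three rows assume $\varepsilon\ge k^{-1/5}$.*

| Target | Error measure | Trajectory length |
|---|---|---|
| Entropy | root mean square | $\tau\big(\frac{k}{\varepsilon\ln k}+\frac{\ln^2k}{\varepsilon^2}\big)$ |
| $\ell_1$ distance to uniformity | root mean square | $\frac{\tau k}{\varepsilon^2\ln k}$ |
| Support size divided by $k$, under the promise | root mean square | $\frac{\tau k}{\ln k}\ln^2\frac1\varepsilon$ |
| Sorted distribution | expected $\ell_1$ | $\frac{\tau k}{\varepsilon^2\ln k}$ |

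For bounded $\tau$ and fixed $\varepsilon$, all four targets can thus be estimated while the chain has visited only $o(k)$ states.

## 6 Conclusion

For additive properties, we reduced the minimax theory of Markovian data to that of independent data, with effective sample size $n/\tau$. The general reduction is not claimed to be computationally efficient, since the polynomials of Proposition 4.2 come from a minimax argument. Two questions remain open: whether the condition $n\gtrsim\tau\ln^2k$ can be dropped, and whether the equivalence extends to all symmetric properties.

# Appendix

## A Proofs

### A.1 Two lemmas

**Lemma A.1.** *Let $\Phi(w_1,\dots,w_m)$ be real-valued and affine in each vector argument. Let $(W_i)$ and $(W_i')$ be two i.i.d. sequences with the same mean, whose covariance matrices satisfy $\Sigma\preceq\rho\Sigma'$ with $0\le\rho\le1$. Then*
$$\mathbb E\Phi(W)=\mathbb E\Phi(W'),\qquad\operatorname{Var}\Phi(W)\le\rho\operatorname{Var}\Phi(W').$$

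*Proof.* Expand $\Phi$ around the common mean $\bar w$:
$$\Phi(w)=\sum_{S\subseteq[m]}\Big\langle a_S,\bigotimes_{i\in S}(w_i-\bar w)\Big\rangle.$$
By independence, the terms are orthogonal. The mean is therefore $a_\emptyset$, and the variance is $\sum_{S\ne\emptyset}\langle a_S,\Sigma^{\otimes|S|}a_S\rangle$. Finally, $0\preceq\Sigma\preceq\rho\Sigma'$ implies $\Sigma^{\otimes j}\preceq\rho^j\Sigma'^{\otimes j}$. ∎

**Lemma A.2.** *Let $R=R_{\rm iid}(N)$. For all distributions $\pi,\pi'$,*
$$|F(\pi)-F(\pi')|\le3R\big(1+4\sqrt N\,\|\sqrt\pi-\sqrt{\pi'}\|_2\big)\le20R\sqrt N.$$

*Proof.* The infimum defining $R$ is attained by some estimator $T$, because the sample space is finite and estimators can be clipped to $[\inf F,\sup F]$.

Let $h=\|\sqrt\pi-\sqrt{\pi'}\|_2$ and $\Delta=|F(\pi)-F(\pi')|$. Suppose first that $h\le1/(2\sqrt N)$. The two product laws are then at total variation distance at most $\sqrt Nh\le1/2$. Integrating $(T-F(\pi))^2+(T-F(\pi'))^2\ge\Delta^2/2$ against their minimum gives $2R^2\ge\Delta^2/4$, so $\Delta\le3R$.

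In general, the great-circle arc from $\sqrt\pi$ to $\sqrt{\pi'}$ stays in the nonnegative orthant and has length at most $2h$. Cut it into $\lceil4\sqrt Nh\rceil$ equal pieces and apply the first case to each. The last inequality uses $h\le\sqrt2$. ∎

We will also use
$$\mathbb Ee^{a|\zeta|}\le e^{a^2/2}\,\mathbb Ee^{|\zeta|^2/2}=2e^{a^2/2},\tag{4}$$
and, for the principal square root, $a\ge0$ and $w\in\mathbb C$,
$$|\sqrt{a+w}-\sqrt a|\le\min\big\{\sqrt{|w|},\ |w|/\sqrt a\big\}.\tag{5}$$
To see (5), note that $|\sqrt{a+w}-\sqrt a|\cdot|\sqrt{a+w}+\sqrt a|=|w|$. The second factor is at least as large as both the first factor and $\sqrt a$.

### A.2 Proof of Proposition 4.1

**Covariance of a block.** Let $\Sigma$ be the covariance matrix of the frequency vector of a block. For every $f$,
$$\operatorname{Var}_\pi(f)=\sum_{x<y}\pi_x\pi_y(f(x)-f(y))^2\le2\sum_x\pi_x(1-\pi_x)f(x)^2.$$
Set $\sigma_x^2=\lambda\pi_x(1-\pi_x)/(5N)$. Since $L\ge n/(8m)$, we have $\lambda L\ge n/32$. Thus (1) gives
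$$\Sigma\preceq\frac{8\tau}L\operatorname{diag}\big(\pi_x(1-\pi_x)\big)=\frac{40\tau N}{\lambda L}\operatorname{diag}(\sigma_x^2)\preceq\rho\operatorname{diag}(\sigma_x^2).\tag{6}$$

**The event $\mathcal A$.** We have $\sqrt N\le m\le2\sqrt N$, and hence $L/\tau\ge80\sqrt N$. Let $\alpha=\mathbb P(M>m)$. As $\mathbb E2^M=e^\lambda$, we have $\alpha\le e^{m/4}2^{-m}$. For $C_0$ large, these bounds and (2) give
$$2m\beta(L)\le\frac1{2N},\qquad ke^{-m/8}\le\frac1{2N},\qquad\alpha\le\frac1{kN}.$$
By the blocking lemma, we can couple the $2m$ retained blocks with independent copies so that they all agree with probability at least $1-1/(2N)$.

In each copy, the frequency of $x$ is within $2\sigma_x$ of $\pi_x$ with probability at least $3/4$, by (6) and Chebyshev's inequality. By Hoeffding's inequality, the medians computed from the copies satisfy
$$|q_x-\pi_x|\le2\sigma_x\quad\text{for all }x\tag{7}$$
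with probability at least $1-ke^{-m/8}$.

Let $\mathcal A$ be the event that the coupling succeeds and (7) holds. It does not depend on $\mathbf G$. It now suffices to bound the mean squared error when $q$ is fixed and satisfies (7), and $U_1,\dots,U_m$ are i.i.d.

**Comparison with independent coordinates.** Let $U'_{i,x}$, for $i\ge1$ and $x\in[k]$, be independent and uniform on $\{\pi_x-\sigma_x,\pi_x+\sigma_x\}$. Define $\Psi'_{x,r}$, for all $r\ge0$, and $T'_N$ from these variables. For fixed $q$, the estimator is affine in each $U_i$. Lemma A.1 and (6) yield
$$\mathbb ET_N=\mathbb ET_N',\qquad\operatorname{Var}T_N\le\rho\operatorname{Var}T_N'.\tag{8}$$

**Moments for one symbol.** Fix $x$, drop it from the notation, and write $p=\pi_x$ and $Z_i=(U_i'-q)/\lambda$. With $\partial$ denoting differentiation,
$$\Psi'_r=\Big[\prod_{i\le r}(1+Z_i\partial)G\Big](q).$$
Take $M\sim\operatorname{Poisson}(\lambda)$ independent of the $U_i'$. By admissibility and Cauchy's estimates, $|G^{(j)}(q)|$ grows at most exponentially in $j$, so all series below converge absolutely. Taylor's formula gives
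$$\mathbb E\Psi'_M=\big[e^{\lambda(\mathbb EZ_1)\partial}G\big](q)=\big[e^{(p-q)\partial}G\big](q)=G(p).$$
Let $K=\lambda\mathbb EZ_1^2$. The same computation in two variables gives
$$\mathbb E(\Psi'_M)^2=\big[e^{(p-q)(\partial_1+\partial_2)+K\partial_1\partial_2}(G\otimes G)\big](q,q)=\sum_{j\ge0}\frac{K^j}{j!}G^{(j)}(p)^2.$$
By (7), $K=(\sigma^2+(p-q)^2)/\lambda\le5\sigma^2/\lambda=p(1-p)/N$. Hence $D=\Psi'_M-G(p)$ satisfies $\mathbb ED=0$ and $\mathbb ED^2\le V_x$, where $V_x=V_N(G_x,\pi_x)$.

The contribution of $x$ to $T'_N-\sum_yG_y(\pi_y)$ is $\mathbb E[D\mid M\le m,\,U']$. By Jensen's inequality, its variance is at most $V_x/(1-\alpha)\le2V_x$. Since $\mathbb ED=0$, its mean has absolute value
$$\frac{|\mathbb E[D\,\mathbf 1\{M>m\}]|}{1-\alpha}\le2\sqrt{\alpha V_x}.$$

**Summing over symbols.** The contributions to $T_N'$ are independent. By (8), the mean squared error of $T_N$ is at most
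$$2\rho\sum_xV_x+4\alpha\Big(\sum_x\sqrt{V_x}\Big)^2\le(2\rho+4\alpha k)\sum_xV_x\le\Big(2\rho+\frac4N\Big)\sum_xV_x.\qquad∎$$

### A.3 Proof of Proposition 4.2

Write $R=R_{\rm iid}(N)$, and let $T$ be an estimator attaining it. If $R=0$, then $F$ is constant by Lemma A.2, so we assume $R>0$. Subtracting constants, we also assume that $f_x(0)=0$ for all $x$.

The proof has four steps. In the first three, we suppose that one symbol is *free*, meaning that its function is zero. We then identify a distribution with the vector $p\in[0,1]^d$ of its other $d=k-1$ masses, which satisfies $\|p\|_1\le1$. The formula $F(p)=\sum_{x\le d}f_x(p_x)$ defines $F$ on the whole cube.

**Step 1: extension to the cube.** We construct a function $T^*$ of independent counts $N_x\sim\operatorname{Bin}(3N,p_x)$ such that
$$\mathbb E_p(T^*-F(p))^2\le CR^2(1+\|p\|_1)^3\quad\text{for all }p\in[0,1]^d.\tag{9}$$
The counts are sufficient for $3N$ i.i.d. vectors with independent $\operatorname{Bernoulli}(p_x)$ coordinates. By the Rao–Blackwell theorem, we may work with these vectors.

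Let $Y_x$ be the count of $x$ in the first $N$ vectors. Scan the symbols in order, adding them to the current run as long as its total count stays at most $N/4$. When a symbol would take the total above $N/4$, close the run, put that symbol in a group of its own, and start a new run. The runs and singletons partition $[d]$. Their number $J$, empty runs included, satisfies
$$J\le1+\frac8N\sum_xY_x,\qquad\text{so that}\qquad\mathbb EJ^2\le C(1+\|p\|_1)^2.$$

Call a group $A$ *bad* if it has at least two symbols and $p(A)=\sum_{x\in A}p_x>1/2$. If a run starting at $a$ is bad, then the shortest interval starting at $a$ with mass above $1/2$ has count at most $N/4$. By the Chernoff bound, the latter event has probability at most $e^{-N/16}$. It is independent of whether a run starts at $a$, which is determined by $Y_1,\dots,Y_{a-1}$. Summing over $a$,
$$\mathbb P(\text{some group is bad})\le e^{-N/16}\,\mathbb EJ.\tag{10}$$

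Encode symbol $x\le d$ by the basis vector $e_x$, and the free symbol by $0$. These points are affinely independent, so $T$ extends to a function $\bar T$ on $(\mathbb R^d)^N$ that is affine in each argument. For a group $A$, average the remaining $2N$ Bernoulli vectors in pairs and set the coordinates outside $A$ to zero. Given the partition, this yields i.i.d. vectors $W_1,\dots,W_N$ with mean $p_A=(p_x\mathbf 1\{x\in A\})_x$. If $A$ is not bad, then
$$\operatorname{Cov}(W_1)=\tfrac12\operatorname{diag}\big(p_{A,x}(1-p_{A,x})\big)\preceq\operatorname{diag}(p_A)-p_Ap_A^\top.$$
This is immediate for a singleton, and follows from Cauchy–Schwarz when $p(A)\le1/2$. The right side is the covariance of one encoded sample from $p_A$. By Lemma A.1, $\bar T(W)$ estimates $F(p_A)$ with mean squared error at most $R^2$.

Let $B=20R\sqrt N$. By Lemma A.2, $|F(p')|\le B$ whenever $\|p'\|_1\le1$. Clip each group's estimate to $[-B,B]$ and sum over the groups, noting that $F(p)=\sum_AF(p_A)$. Given the partition, the groups that are not bad contribute an error of $L^2$ norm at most $JR$.

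A bad group $A$ can be split into at most $1+2p(A)$ sets of mass at most one. To do so, start from singletons and repeatedly merge two sets of mass at most $1/2$. The error on $A$ is therefore at most $(2+2p(A))B\le6p(A)B$. By (10), the total mean squared error is at most
$$2R^2\,\mathbb EJ^2+2(6\|p\|_1B)^2e^{-N/16}\,\mathbb EJ.$$
Since $Ne^{-N/16}$ is bounded, (9) follows.

**Step 2: passing to an additive estimator.** Let $\mathcal G$ be the compact convex set of families $g=(g_x)_{x\le d}$ of functions on $\{0,\dots,3N\}$ bounded by $\max|T^*|$. Let $G_x(u)$ and $v_x(u)$ be the mean and variance of $g_x(\operatorname{Bin}(3N,u))$. Put
$$b_g(p)=\sum_x(G_x-f_x)(p_x),\qquad v_g(p)=\sum_xv_x(p_x).$$
For a triple $(p^+,p^-,p^0)$ of points of the cube with $\ell_1$ norm at most one, define
$$\Lambda(g;p^+,p^-,p^0)=b_g(p^+)-b_g(p^-)+v_g(p^0)/R.$$
This function is convex and continuous in $g$. We claim that, for every finitely supported law on triples, some $g\in\mathcal G$ satisfies $\mathbb E\Lambda\le CR$.

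Let $\mu_x^+,\mu_x^-,\nu_x$ be the laws of $p_x^+,p_x^-,p_x^0$. For $t\in[0,1]$, consider the product prior
$$Q_t=\bigotimes_xQ_{t,x},\qquad Q_{t,x}=\tfrac12\big(\nu_x+t\mu_x^++(1-t)\mu_x^-\big).$$
Write $\mathbb E_t$ for expectation over $p\sim Q_t$ and the counts. Under $Q_t$, the norm $\|p\|_1$ is a sum of independent $[0,1]$-valued variables with total mean at most one. Thus $\mathbb E_te^{\|p\|_1}\le e^{e-1}$, and (9) gives
$$\mathbb E_t(T^*-F(p))^2\le CR^2.\tag{11}$$

Let $g_{x,t}(j)$ be the $\mathbb E_t$-expectation of $T^*$ with its $x$-th argument frozen at $j$. Let $G_{x,t}$ and $v_{x,t}$ be its mean and variance functions. We choose $g_x=\int_0^1g_{x,t}\,dt$, so that $g\in\mathcal G$.

For the bias, the product rule gives
$$\frac d{dt}\mathbb E_t[T^*-F(p)]=\frac12\sum_x\int(G_{x,t}-f_x)\,d(\mu_x^+-\mu_x^-).$$
Integrating over $t$ and using (11),
$$\mathbb E[b_g(p^+)-b_g(p^-)]=2\,\mathbb E_1[T^*-F(p)]-2\,\mathbb E_0[T^*-F(p)]\le CR.$$

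For the variance, fix $p$. The centered variables $\mathbb E_p[T^*\mid N_x]-\mathbb E_pT^*$ are projections of $T^*-\mathbb E_pT^*$ onto mutually orthogonal subspaces. Hence
$$\sum_x\operatorname{Var}_p\big(\mathbb E_p[T^*\mid N_x]\big)\le\operatorname{Var}_pT^*\le\mathbb E_p(T^*-F(p))^2.$$
The function $g_{x,t}$ is the average of $j\mapsto\mathbb E_p[T^*\mid N_x=j]$ over the coordinates of $p$ other than $x$. Under $Q_t$, these coordinates are independent of $p_x$. Convexity of the variance and (11) therefore give
$$\sum_x\int v_{x,t}\,dQ_{t,x}\le CR^2.$$
We have $\nu_x\le2Q_{t,x}$ and, again by convexity, $v_x\le\int_0^1v_{x,t}\,dt$. It follows that $\mathbb Ev_g(p^0)\le CR^2$, which proves the claim.

By the minimax theorem, each finite set of triples admits one $g\in\mathcal G$ with $\Lambda\le CR$ on all of them. By compactness of $\mathcal G$, one $g$ works for all triples. Taking $p^+=p^-$ shows that $v_g\le CR^2$. Since $v_g\ge0$, the oscillation of $b_g$ is at most $CR$. After subtracting the constant $b_g(0)$ from $g_1$, we obtain
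$$|b_g(p)|\le CR,\qquad v_g(p)\le CR^2\qquad\text{whenever }\|p\|_1\le1.\tag{12}$$

**Step 3: from variances to $V_{3N}$.** Each $G_x$ is a polynomial of degree at most $3N$. View $g_x$ as a symmetric function of $3N$ Bernoulli variables, and extend it affinely in each variable. The restriction of this extension to the diagonal is $G_x$. By symmetry, its mixed derivative in any $j$ distinct variables at $(u,\dots,u)$ equals $G_x^{(j)}(u)/(3N)_j$, where $(3N)_j$ is the falling factorial. The expansion in Lemma A.1 then gives
$$v_x(u)=\sum_{j=1}^{3N}\frac{G_x^{(j)}(u)^2\,(u(1-u))^j}{j!\,(3N)_j}\ge V_{3N}(G_x,u).$$
Together with (12), this proves the proposition when a symbol is free. That symbol receives the zero polynomial.

**Step 4: removing the free symbol.** If $k=2$, write $F(\pi)=f_1(\pi_1)+f_2(1-\pi_1)$, which makes the second symbol free.

Let $k\ge3$. Subtracting the same linear function from every $f_x$ changes $F$ by a constant, so we may assume $f_2(1)=0$. We will show that $f_1(\pi_1)$ can be estimated from $N$ independent samples with root mean squared error at most $CR$. The same then holds for $F(\pi)-f_1(\pi_1)$. Each of these two properties has a free symbol. Adding their polynomials completes the proof, since $V_{3N}(G+G',p)\le2V_{3N}(G,p)+2V_{3N}(G',p)$.

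Put $\omega(w)=R(1+\sqrt{Nw})$. We apply Lemma A.2 to pairs of distributions on $\{1,2,3\}$ that give the same mass to symbol 1. This yields
$$|f_2(w)-f_3(w)|\le C\omega(w),\qquad|f_2(w)+f_3(1-w)|\le C\omega(1)\qquad(0\le w\le1),$$
$$|f_2(2w)-f_2(w)-f_3(w)|\le C\omega(w)\qquad(0\le w\le1/2).$$
In particular,
$$|f_2(w)|\le\tfrac12|f_2(2w)|+C\omega(w)\qquad(0\le w\le1/2),\tag{13}$$
and $|f_2(w)|\le|f_2(1-w)|+C\omega(1)$ for all $w$. Hence the finite number $S=\sup|f_2|$ satisfies $S\le S/2+C\omega(1)$, so $S\le C\omega(1)$.

For $w>0$, iterate (13) until the argument exceeds $1/2$. Since $\omega(2^jw)\le2^{j/2}\omega(w)$ and $w\,\omega(1)\le\omega(w)$, we get
$$|f_2(w)|\le2wS+C\sum_{j\ge0}2^{-j/2}\omega(w)\le C\omega(w).$$
Thus $\psi=f_2+f_3$ satisfies $|\psi|\le C\omega$.

Let $\bar\psi(w)=\int_0^1\psi(sw)\,ds$. On $[0,1/N]$ we have $|\bar\psi|\le CR$. On $[1/N,1]$ the function $\bar\psi$ is absolutely continuous, and almost everywhere
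$$|\bar\psi'(w)|=\frac{|\psi(w)-\bar\psi(w)|}w\le CR\sqrt{N/w}.$$
Therefore $|\bar\psi(w)-\bar\psi(w')|\le CR(1+\sqrt N|\sqrt w-\sqrt{w'}|)$ for all $w,w'\in[0,1]$.

Now let $w=1-\pi_1$, and let $\hat w$ be its empirical estimate from $N$ samples. For $w>0$ we have $\mathbb E(\sqrt{\hat w}-\sqrt w)^2\le\mathbb E(\hat w-w)^2/w\le1/N$, and for $w=0$ we have $\hat w=0$. So $\bar\psi(\hat w)$ estimates $\bar\psi(w)$ with root mean squared error at most $CR$.

Finally, fix $s\in[0,1]$. Independently relabel each sample other than 1 as 2 with probability $s$, and as 3 otherwise. Applied to the relabelled sample, $T$ estimates
$$f_1(\pi_1)+f_2(sw)+f_3((1-s)w)$$
with root mean squared error at most $R$. Averaging over the relabelling and over uniform $s$ gives an estimator of $f_1(\pi_1)+\bar\psi(w)$ with error at most $R$. Subtracting $\bar\psi(\hat w)$ gives the required estimator of $f_1(\pi_1)$. ∎

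### A.4 Proof of Theorem 4.1

**Upper bound.** Let $N=\lfloor n/(3840\tau)\rfloor$ and $R=R_{\rm iid}(N)$. Take $\mathbf G$ from Proposition 4.2, and clip $T_{3N}(\mathbf G)$ to $[\inf F,\sup F]$. Proposition 4.1 applies with parameter $3N$. By the two propositions, the event $\mathcal A$ contributes at most $CR^2$ to the mean squared error. By Lemma A.2, its complement contributes at most $(20R\sqrt N)^2/(3N)\le CR^2$.

**Lower bound.** Given $\pi$, consider $P=(1-1/\tau)I+\Pi/\tau$. This chain is reversible, and $\|P^\tau-\Pi\|\le(1-1/\tau)^\tau\le1/2$. At each step it draws a fresh sample from $\pi$ with probability $1/\tau$, and otherwise stays in place.

The law of the refresh times does not depend on $\pi$. By Markov's inequality, the trajectory uses at most $\lceil2n/\tau\rceil$ independent samples with probability at least $1/2$. Given that many samples, we can thus simulate the trajectory conditioned on this event. The conditioning increases the expectation of any nonnegative loss by a factor of at most two. For a convex loss, averaging the estimate over the refresh times removes the randomization. Applying this to the squared loss gives the bound. ∎

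### A.5 Proof of Theorem 4.2

We may assume that $F$ is not constant, so that $R_{\rm iid}(N)>0$ for all $N$ by Lemma A.2. Let $N_j=2^j\lceil C_0\ln^2k\rceil$ for all $j\ge0$ with $3840N_j\le n$. Let $\mathbf G_j$ be given by Proposition 4.2 at $N_j$. Let $I_j$ be the closed interval with center $T_{3N_j}(\mathbf G_j)$ and radius $A\,R_{\rm iid}(N_j)$, where $A$ is a large universal constant. Take the largest $\hat\jmath$ such that $I_0\cap\dots\cap I_{\hat\jmath}$ is nonempty, and output the midpoint of this intersection. This rule does not use $\tau$.

Let $j_*$ be the largest $j$ with $3840\tau N_j\le n$. For $j\le j_*$, Proposition 4.1 applies with $\rho\le2^{j-j_*}$. For $A$ large, the approximation error in Proposition 4.2 is at most half the radius of $I_j$. Markov's inequality then gives
$$\mathbb P(F(\pi)\notin I_j)\le\frac1{N_j}+\frac C{A^2}\Big(2^{j-j_*}+\frac1{N_j}\Big).$$
For $A$ and $C_0$ large, the sum of these bounds over $j\le j_*$ is at most $0.1$.

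If $F(\pi)$ lies in all these intervals, then $\hat\jmath\ge j_*$, and both $\hat F$ and $F(\pi)$ belong to $I_{j_*}$. The error is then at most $2A\,R_{\rm iid}(N_{j_*})$. We conclude because $N_{j_*}>n/(7680\tau)$ and $R_{\rm iid}$ is nonincreasing. ∎

### A.6 Proof of Proposition 5.1

We use an entire analogue of the Chebyshev polynomial of Wu & Yang (2019). Let $B=\sqrt k\ln(4/\varepsilon)$ and $N=\lceil16B^2/\ln k\rceil$. For every symbol, take
$$G(z)=1-\frac{\cos\big(B\sqrt{z-1/k}\big)}{\cosh(B/\sqrt k)}.$$
This function is admissible, since the cosine is even. We have $G(0)=0$, and $|G(p)-1|\le2e^{-B/\sqrt k}=\varepsilon/2$ for $p\ge1/k$. Thus $\sum_xG(\pi_x)$ is within $\varepsilon k/2$ of the support size.

Let $p\ge1/k$ and $w=\zeta\sqrt{p(1-p)/N}$. Apply (5) with $a=p-1/k$, using its second bound when $p\ge2/k$ and its first bound otherwise. In both cases,
$$\big|\operatorname{Im}\sqrt{p+w-1/k}\big|\le\frac{2|\zeta|}{\sqrt N}+\frac1{\sqrt k}.$$
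As $|\cos z|\le e^{|\operatorname{Im}z|}$, it follows that $|G(p+w)-1|\le2e^{2B|\zeta|/\sqrt N}$. Since $\mathbb EG(p+w)=G(p)$, equations (3) and (4) give
$$V_N(G,p)\le\mathbb E|G(p+w)-1|^2\le8e^{8B^2/N}\le8\sqrt k.$$
Also $V_N(G,0)=0$.

The assumptions ensure that Proposition 4.1 applies. After clipping to $[0,k]$, the estimator $T_N(\mathbf G)$ has root mean squared error at most
$$\frac{\varepsilon k}2+Ck^{3/4}+\frac k{\sqrt N}.$$
This is at most $\varepsilon k$ for large $k$, because $\varepsilon\ge k^{-1/5}$ and $N\ge\sqrt k$. ∎

### A.7 Proof of Proposition 5.2

Let $B^2=N\ln N/80$. We assume $k\le B^2$, since the claim is otherwise trivial.

**Smoothed counting functions.** Fix an even probability density $\varphi$ whose Fourier transform is smooth and supported in $[-1,1]$. For instance, normalize the square of the Fourier transform of a smooth even bump function on $[-1/2,1/2]$. By the Paley–Wiener theorem, $\varphi$ is entire and
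$$|\varphi(z)|\le C(1+|z|)^{-4}e^{|\operatorname{Im}z|}.\tag{14}$$
For $a\in[0,1]$, let
$$H_a(u)=1-\int_{-\sqrt a}^{\sqrt a}B\,\varphi(B(v-u))\,dv.$$
This is an even entire function of exponential type, so $G_a(u^2)=H_a(u)$ defines an admissible function $G_a$. If $Y$ has density $\varphi$, then $G_a(p)=\mathbb P((\sqrt p+Y/B)^2>a)$ for $p\ge0$. Define
$$S_\pi(a)=\sum_x\mathbf 1\{\pi_x>a\},\qquad\tilde S_\pi(a)=\sum_xG_a(\pi_x).$$

For two distributions, we have $\|\pi^\downarrow-\pi'^\downarrow\|_1=\int_0^1|S_\pi-S_{\pi'}|$. Let $s(a)$ be the sign of $S_\pi(a)-S_{\pi'}(a)$, and let $f(p)=\int_0^1s(a)\mathbf 1\{p>a\}\,da$. The function $f$ is 1-Lipschitz, so
$$\Big|\int_0^1s(a)G_a(p)\,da-f(p)\Big|=\big|\mathbb Ef\big((\sqrt p+Y/B)^2\big)-f(p)\big|\le C\Big(\frac{\sqrt p}B+\frac1{B^2}\Big).$$
We sum this over the masses of $\pi$ and of $\pi'$. Using $\sum_x\sqrt{\pi_x}\le\sqrt k\le B$, we obtain
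$$\|\pi^\downarrow-\pi'^\downarrow\|_1\le\|\tilde S_\pi-\tilde S_{\pi'}\|_{L^1[0,1]}+\frac{C\sqrt k}B.\tag{15}$$

**The estimator.** Let $\hat S(a)=T_N(G_a,\dots,G_a)$, and let $\hat\pi$ minimize $\|\tilde S_{\pi'}-\hat S\|_{L^1}$ over distributions $\pi'$. Then $\|\tilde S_{\hat\pi}-\tilde S_\pi\|_{L^1}\le2\|\hat S-\tilde S_\pi\|_{L^1}$. The event in Proposition 4.1 is the same for all $a$, so (15) gives
$$\mathbb E\|\hat\pi^\downarrow-\pi^\downarrow\|_1\le\frac{C\sqrt k}B+\frac2N+C\int_0^1\sqrt{W(a)}\,da,\qquad W(a)=\sum_xV_N(G_a,\pi_x).\tag{16}$$

**Bounding $W$.** Let $p>0$, $w=\zeta\sqrt{p(1-p)/N}$ and $\delta=\sqrt{p+w}-\sqrt p$. By (5), $y=B|\delta|$ satisfies $y\le B|\zeta|/\sqrt N$. We have
$$H_a'(u)=B\big[\varphi(B(\sqrt a-u))-\varphi(B(\sqrt a+u))\big].$$
Integrating along the segment from $\sqrt p$ to $\sqrt p+\delta$ and using (14),
$$|G_a(p+w)-G_a(p)|\le\frac{Cy(1+y)^4e^y}{(1+B|\sqrt a-\sqrt p|)^4}\le\frac{Ce^{2y}}{(1+B|\sqrt a-\sqrt p|)^4}.$$
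Since $e^{8B^2/N}=N^{1/10}$, equations (3) and (4) yield
$$V_N(G_a,p)\le CN^{1/10}(1+B|\sqrt a-\sqrt p|)^{-8}.$$
This also holds for $p=0$. Substituting $a=v^2$,
$$\int_0^1\sqrt a\,W(a)\,da\le\frac{CN^{1/10}}B\sum_x\Big(\pi_x+\frac1{B^2}\Big)\le\frac{CN^{1/10}}B\le CN^{-2/5}.$$
By Cauchy–Schwarz and $\int_0^1a^{-1/2}\,da=2$, the integral in (16) is at most $CN^{-1/5}$. ∎

### A.8 Proof of Theorem 5.1

We use the following results for independent samples. For large $k$ and $\varepsilon$ below a universal constant, the sample complexities are:

- $\Theta(k/(\varepsilon\ln k)+\ln^2k/\varepsilon^2)$ for the entropy (Jiao et al., 2015; Wu & Yang, 2016);
- $\Theta(k/(\varepsilon^2\ln k))$ for the distance to uniformity (Jiao et al., 2018) and for the sorted distribution (Han et al., 2018a), when $\varepsilon\ge k^{-1/4}$;
- $\Theta(k\ln^2(1/\varepsilon)/\ln k)$ for the normalized support size under the promise (Wu & Yang, 2019), when $\varepsilon\ge k^{-1/4}$.

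**Lower bounds.** The simulation in Section A.4 applies to any target, any set of distributions and any nonnegative convex loss. If $n$ steps give error $\varepsilon$, then $\lceil2n/\tau\rceil$ independent samples give error at most $2\varepsilon$. All four lower bounds follow.

**Upper bounds.** For the first two rows, combine Theorem 4.1 with the i.i.d. bounds at accuracy $\varepsilon/C$. The third row is Proposition 5.1. For the last row, apply Proposition 5.2 with $N=\lceil C'k/(\varepsilon^2\ln k)\rceil$. When $\varepsilon\ge k^{-1/5}$ and $C'$ is a large enough constant, each of its two terms contributes at most $\varepsilon/2$. ∎
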